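\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\str}{\operatorname{str}}

\title{The Size of Oblivious Reductions from the Integer Lattice\\ to Set Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone DR-submodular function on the box $\{0,\dots,B\}^n$ can be maximized under a cardinality bound $r$ either directly or through a reduction to set functions. Schiabel, Kungurtsev, and Mare\v{c}ek found experimentally that the direct route is faster than the reduction that copies every element. We determine how much a better reduction can save. We consider all \emph{oblivious} reductions, whose map from sets to lattice points does not depend on the objective, and we allow them to lose a constant factor. For $B=r\ge n$, a reduction to one cardinality-constrained instance needs $\Theta(n^2/\log n)$ elements. One matroid-constrained instance that retains a fraction strictly between $1/(L+1)$ and $1/L$ of the optimum needs $\Theta(n(n/\log n)^{1/L})$ elements, and a list of such instances needs $n2^{\Theta(\sqrt{\log n})}$ in total. With a knapsack, or with arbitrary down-closed constraints, the answer is $\Theta(n\log n)$. We prove corresponding bounds whenever $B\le r$ and $\min\{B,nB/r\}$ is large enough. In particular, for large $B\le r\le n$, the bit decomposition of Ene and Nguyen has optimal size up to a constant factor.
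\end{abstract}

\section{Introduction}

Many selection problems have a submodular objective, and in some of them, such as budget allocation \cite{alon}, an item may be chosen repeatedly. A solution is then a point of the integer lattice. Let $\V=\{1,\dots,n\}$. A function $f$ on $\{0,\dots,B\}^{\V}$ is \emph{DR-submodular} if
\[
f(\x+\mathbf 1_v)-f(\x)\ \ge\ f(\y+\mathbf 1_v)-f(\y)
\qquad\text{whenever }\x\preccurlyeq\y\text{ and }y_v<B .
\]
For a monotone DR-submodular $f$ with $f(\mathbf 0)=0$, we study
\begin{equation}\label{eq:problem}
\OPT(f)=\max\{f(\x):\ \x\in\{0,\dots,B\}^{\V},\ \|\x\|_1\le r\},
\end{equation}
where $B$ and $r$ are integers with $1\le B\le r<nB$.

There are two standard ways to hand \eqref{eq:problem} to an algorithm for set functions. Making $B$ copies of each element keeps the cardinality constraint, at the price of $nB$ elements \cite{soma15}. Writing multiplicities in binary needs only $O(n\log B)$ elements, but it turns the constraint into a knapsack \cite{ene}.

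Schiabel, Kungurtsev, and Mare\v{c}ek \cite{skm} take these drawbacks as the motivation for \textsc{SGL}, a lattice version of \textsc{Stochastic Greedy} \cite{mirza}. In their experiments, \textsc{SGL} makes far fewer oracle queries than \textsc{Stochastic Greedy} run on the copied ground set. That comparison involves a single reduction. Could another one be nearly as small as the binary reduction and still produce a cardinality constraint, or at least a matroid? We show that no oblivious reduction can, and we find the smallest possible size for each kind of constraint.

\subsection{Our Results}

An \emph{encoding} is a constrained ground set together with a map from its feasible sets to feasible lattice points, under which every objective becomes a monotone submodular set function. The map may be nonlinear and randomized, but it does not depend on $f$. A \emph{reduction} is a list of encodings. Its \emph{size} is the total number of elements, and it has \emph{ratio} $\alpha$ if, for every $f$, some encoding has a feasible set of value at least $\alpha\OPT(f)$. Section~\ref{sec:background} gives the formal definitions.

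All our bounds are governed by one parameter. Put
\[
\tau=\frac rB,\qquad m=\min\{n,r\},\qquad H(t)=t\ln\frac{en}{t},\qquad \Lambda=\frac{H(m)}{H(\tau)} .
\]
A point that spends the whole budget has between $\tau$ and $m$ nonzero coordinates, and naming $t$ coordinates takes about $H(t)$ bits. Thus $\Lambda$ compares the most spread-out solutions with the most concentrated ones. For $B=r\ge n$ we have $\Lambda=n/\ln(en)$.

\begin{theorem}\label{thm:main}
Fix an integer $L\ge1$ and $\alpha$ with $\frac1{L+1}<\alpha<\frac1L$. If $\Lambda$ is large enough in terms of $\alpha$, the minimum size of a reduction of \eqref{eq:problem} with ratio $\alpha$ is as follows, with constants depending only on $\alpha$.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
Constraint on the sets & One encoding & A list of encodings\\
\midrule
Cardinality & $\Theta(n\Lambda)$ & $\Theta(n\Lambda^{1/L})$\\
Matroid & $\Theta(n\Lambda^{1/L})$ & $n\,2^{\Theta(\sqrt{\log\Lambda})}$\\
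Knapsack, or any down-closed family & $\Theta(n\log\Lambda)$ & $\Theta(n\log\Lambda)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. The theorem has the following consequences.
\begin{itemize}
\item The experiments of \cite{skm} use budgets and multiplicities proportional to $n$. For $B,r=\Theta(n)$ we have $\Lambda=\Theta(n/\log n)$, so the best cardinality encoding improves on copying by a factor of $\Theta(\log n)$ and no more. At fixed accuracy, \textsc{Stochastic Greedy} evaluates a number of marginal gains proportional to its ground set, hence $\Omega(n^2/\log n)$ after any such encoding. Working directly on the lattice takes $O(n\log^2n)$ queries \cite{soma18}.
\item For large $B\le r\le n^{1-\gamma}$, with $\gamma>0$ fixed, we have $\Lambda=\Theta(B)$. Copying is then an optimal cardinality encoding up to a constant factor.
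\item For large $B\le r\le n$ we have $\log\Lambda=\Theta(\log B)$. The binary reduction is then optimal up to a constant factor, even against reductions that use arbitrary down-closed constraints and lose any constant factor.
\end{itemize}
Our lower bounds concern the size of oblivious reductions. They are not query lower bounds for arbitrary lattice algorithms.

\section{Background and Notation}\label{sec:background}

\paragraph{Notation}
We write $\mathbf 1_v$ for a unit vector, $\preccurlyeq$ for the coordinate-wise order, $\land$ for the coordinate-wise minimum, and $\mathbf b=(B,\dots,B)$. For weights $w$ on a set $U$ and $S\subseteq U$, let $w(S)=\sum_{u\in S}w(u)$. The letter $e$ denotes Euler's number.

The function $H$ increases on $(0,n]$. For $0<s\le t\le n$ we have $\ln(en/s)\le(1+\ln(t/s))\ln(en/t)$. Since $1+\ln y\le2\sqrt y$, it follows that
\begin{equation}\label{eq:H}
\tfrac12\sqrt{t/s}\ \le\ H(t)/H(s)\ \le\ t/s .
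\end{equation}
With $R=m/\tau=\min\{B,nB/r\}$, this gives $\sqrt R/2\le\Lambda\le R\le m$. Throughout, $\Lambda$ is large in terms of the fixed parameters $\alpha$ and $L$.

\paragraph{Definitions}
Let $\mathcal F$ be the class of objectives allowed in \eqref{eq:problem}. An \emph{encoding} is a triple $(U,\I,\phi)$ such that:
\begin{enumerate}
\item $U$ is finite, and $\I$ is a nonempty down-closed family of subsets of $U$;
\item for each $S\in\I$, $\phi(S)$ is a possibly random feasible point of \eqref{eq:problem};
\item for each $f\in\mathcal F$, there is a monotone submodular $f^\phi:2^U\to\mathbb R_+$ with $f^\phi(\varnothing)=0$ and $f^\phi(S)=\E f(\phi(S))$ for all $S\in\I$.
\end{enumerate}
We speak of a cardinality, matroid, or knapsack encoding according to the type of $\I$.

A \emph{reduction} is a finite list of encodings $(U_j,\I_j,\phi_j)$ on disjoint ground sets. It may depend on $n$, $B$, and $r$. We put $U=\bigcup_jU_j$ and $\I=\bigcup_j\I_j$. A nonempty set of $\I$ belongs to exactly one encoding, so we omit the index of $\phi$. The size of the reduction is $|U|$, and it has ratio $\alpha$ if $\max_{S\in\I}f^\phi(S)\ge\alpha\OPT(f)$ for all $f\in\mathcal F$.

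We use two standard facts. First, let $F$ be a monotone submodular set function with $F(\varnothing)=0$, and let $S$ be a set. Give the elements of $S$ their successive marginal gains in some order, and give all other elements weight zero. These \emph{greedy weights} \cite{edmonds} satisfy
\begin{equation}\label{eq:weights}
w\ge0,\qquad w(S)=F(S),\qquad w(S')\le F(S')\ \text{ for every }S' .
\end{equation}
Second, a sum $X$ of independent $[0,1]$-valued variables with $\E X\le\mu$ obeys the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pr[X\ge y]\le(e\mu/y)^y\qquad(y>0).
\end{equation}

\subsection{Prior Work}

For monotone submodular set functions, the ratio $1-1/e$ is attainable under a cardinality \cite{nwf}, knapsack \cite{sviridenko}, or matroid constraint \cite{ccpv}. Under a cardinality constraint, linearly many queries give $1-1/e-\varepsilon$ for fixed $\varepsilon$ \cite{mirza,li}, and nearly linearly many are necessary \cite{peng}. The size of the ground set is therefore the natural measure of what a reduction costs a generic set algorithm. On the lattice, Soma and Yoshida \cite{soma18} obtain $1-1/e-\varepsilon$ with $O(\frac n\varepsilon\log B\log\frac r\varepsilon)$ queries, and \cite{skm} adds random subsampling to their method.

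\paragraph{Reductions between constraints}
The closest earlier work is that of Ene and Nguyen \cite{ene}. Their reduction and the copying reduction are both encodings in our sense. Our knapsack upper bound is their construction after a standard rounding step. Replacing a knapsack by polynomially many partition matroids, by guessing the budget of each size class, is also a known idea. See Gupta, Nagarajan, and Ravi \cite{gnr}, who build on the enumeration of Chekuri and Khanna \cite{ck}, and the recent reduction in \cite[Section 10]{threshold}. Our list of matroids uses this enumeration with much wider classes. We are not aware of earlier lower bounds on the size of such reductions.

\section{Our Reductions}\label{sec:upper}

Each of our encodings is built from a \emph{dictionary}: a finite family $(\z_u)_{u\in U}$ of vectors in $\mathbb Z_+^{\V}$, called \emph{words}, with repetitions allowed. We decode by $\phi(S)=\mathbf b\land\sum_{u\in S}\z_u$. A set $S$ \emph{covers} $\x$ if $\x\preccurlyeq\phi(S)$.

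\begin{lemma}\label{lem:dictionary}
For every dictionary and every $f\in\mathcal F$, the function $f\circ\phi$ is monotone and submodular and vanishes at $\varnothing$. If $S$ covers $\x$, and a random $S'\subseteq S$ contains each element of $S$ with probability at least $\beta$, then $\E f(\phi(S'))\ge\beta f(\x)$.
\end{lemma}

\begin{proof}
Consider $\y\mapsto f(\mathbf b\land\y)$ on $\mathbb Z_+^{\V}$. Its gain in direction $v$ is that of $f$ at $\mathbf b\land\y$ if $y_v<B$, and is zero otherwise. This gain is nonnegative and nonincreasing in $\y$. By telescoping, so is the gain from adding a word, which proves the first claim. With the greedy weights of $S$, we get $\E f(\phi(S'))\ge\E w(S')\ge\beta f(\phi(S))\ge\beta f(\x)$.
\end{proof}

The next lemma builds a dictionary for one range of sparsities. Large coordinates are covered by repeated words on a single coordinate. The remainders are covered from a table of all short patterns.

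\begin{lemma}\label{lem:band}
Let $1/\varepsilon\ge10$ be an integer, and let $1\le s\le t\le m$ be reals with $t\ge4/\varepsilon^2$. There are an integer $k\ge1/\varepsilon$ and a dictionary of $O(\varepsilon^{-2}nH(t)/H(s))$ words, each of $\ell_1$-norm at most $r/k$, with the following property. Every feasible $\x$ with $\|\x\|_\infty\le r/s$ and at most $t$ nonzero coordinates is covered by at most $(\|\x\|_1/r+5\varepsilon)k$ words.
\end{lemma}

\begin{proof}
Put
\[
\Gamma=\frac{3e}\varepsilon,\qquad d=\Big\lceil\frac{\varepsilon r}t\Big\rceil,\qquad
p=\Big\lfloor\frac{\ln(\Gamma n/s)}{\ln(\Gamma n/t)}\Big\rfloor,\qquad k=\Big\lfloor\frac r{pd}\Big\rfloor .
\]
Since $r/t\ge1$, we have $d\le r/t$. Also $1\le p\le1+\ln(t/s)\le\min\{t/s,\varepsilon t\}$. Hence $r/(pd)\ge t/p\ge1/\varepsilon$, so that $k\ge1/\varepsilon$ and $k\ge(1-\varepsilon)r/(pd)$.

Split $\V$ into $\nu=\lceil\varepsilon t/p\rceil\le2\varepsilon t/p$ blocks, each with at most $np/(\varepsilon t)+1$ coordinates. The dictionary contains:
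\begin{itemize}
\item $\lceil r/(spd)\rceil$ copies of the \emph{pure} word $pd\,\mathbf 1_v$ for each $v\in\V$;
\item one \emph{mixed} word $d\y$ for each nonzero $\y\in\mathbb Z_+^{\V}$ that is supported in one block and has $\|\y\|_1\le p$.
\end{itemize}
Every word has norm at most $pd\le r/k$. There are at most $n(1+t/(\varepsilon sp))\le2nt/(\varepsilon sp)$ pure words. A block of $c$ coordinates has at most
\[
\binom{c+p}p\le\Big(\frac{e(c+p)}p\Big)^p\le\Big(\frac{\Gamma n}t\Big)^p\le\frac{\Gamma n}s
\]
mixed words. The total is thus $O(nt/(\varepsilon sp))$. The size bound follows because $p\ge\ln(en/s)/(2\ln\Gamma\cdot\ln(en/t))$.

To cover $\x$, regard coordinate $v$ as $y_v=\lceil x_v/d\rceil$ units of size $d$. Then
\[
\|\y\|_1\le\frac{\|\x\|_1+(d-1)t}d\le\frac{\|\x\|_1+\varepsilon r}d .
\]
Use $\lfloor y_v/p\rfloor\le\lceil r/(spd)\rceil$ pure words for $v$, which leaves fewer than $p$ of its units. In each block, list the remaining units by coordinate and cut the list into runs of $p$ units, the last possibly shorter. Each run is a mixed word. A full run involves at least two coordinates, so different runs start at different coordinates and give different words. The number of words used is at most
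\[
\frac{\|\y\|_1}p+\nu\le\Big(\frac{\|\x\|_1}r+3\varepsilon\Big)\frac r{pd}\le\Big(\frac{\|\x\|_1}r+5\varepsilon\Big)k . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\alpha\in(0,1)$. For large $\Lambda$, ratio $\alpha$ is attained by each of the following:
\begin{enumerate}
\item[(a)] one cardinality encoding of size $O(n\Lambda)$;
\item[(b)] for any integer $L\ge 1$ with $\alpha<1/L$, a list of $L$ cardinality encodings, and also one partition matroid encoding, of size $O(n\Lambda^{1/L})$;
\item[(c)] a list of partition matroid encodings of size $n2^{O(\sqrt{\log\Lambda})}$;
\item[(d)] one knapsack encoding of size $O(n\log\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $G\ge1$, choose reals $\tau=t_0<\dots<t_G=m$ with $H(t_j)=\Lambda^{1/G}H(t_{j-1})$. By \eqref{eq:H}, $t_1\ge\Lambda^{1/G}$. Provided $\Lambda^{1/G}\ge4/\varepsilon^2$, Lemma~\ref{lem:band} applies to each pair $(t_{j-1},t_j)$. It gives an integer $k_j$ and a dictionary $U_j$ of size $O(\varepsilon^{-2}n\Lambda^{1/G})$.

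Split an optimal point as $\x^1+\dots+\x^G$. For $j<G$, the vector $\x^j$ keeps the coordinates with values in $(r/t_j,r/t_{j-1}]$, and $\x^G$ keeps the rest. Then $\|\x^j\|_\infty\le r/t_{j-1}$, and $\x^j$ has at most $t_j$ nonzero coordinates. With $\mu_j=\|\x^j\|_1/r$, it is therefore covered by some $S_j\subseteq U_j$ with $|S_j|\le(\mu_j+5\varepsilon)k_j$. Whenever we impose a capacity on $U_j$ below, we apply Lemma~\ref{lem:dictionary} to a uniformly random subset of $S_j$ of the largest permitted size.

\emph{(a) and (b).} Take $G=L$ and a small constant $\varepsilon$. Part (a) is the case $L=1$. For the list, give $U_j$ capacity $k_j$. DR-submodularity implies $\sum_jf(\x^j)\ge\OPT(f)$, so the ratio is at least $1/(L(1+5\varepsilon))$. For the matroid, use the $U_j$ as parts with capacities $\lfloor k_j/L\rfloor$. Every independent set decodes to a point of norm at most $r$. The set $\bigcup_jS_j$ covers the optimum, and each of its elements is kept with probability at least $(1/L-\varepsilon)/(1+5\varepsilon)$.

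\emph{(c).} Fix an integer $K\ge10$ with $\beta=1-7/K\ge\alpha$. Take $G=\lceil\sqrt{\log_2\Lambda}\rceil$ and $\varepsilon=1/(KG)$, so that $4/\varepsilon^2\le\Lambda^{1/G}\le2^G$. For every $\mathbf c\in\mathbb Z_+^G$ with $\sum_jc_j\le KG$, take fresh copies of the $U_j$ as parts with capacities $\lfloor\varepsilon c_jk_j\rfloor$. Independent sets decode to points of norm at most $\sum_j\varepsilon c_jr\le r$. There are at most $(e(K+1))^G$ vectors $\mathbf c$, so the total size is $n2^{O(G)}$. The choice $c_j=\lceil\beta(\mu_j+5\varepsilon)/\varepsilon\rceil+1$ has $\sum_jc_j\le\beta KG+7G=KG$. Since $\varepsilon k_j\ge1$, its capacities are at least $\beta|S_j|$, and the ratio is at least $\beta$.

\emph{(d).} Take a small constant $\varepsilon$ and $d=\lceil\varepsilon r/m\rceil\le r/m$. The optimum is covered by at most $(1+\varepsilon)r/d$ vectors of the form $d\mathbf 1_v$, using at most $\lceil B/d\rceil$ for each $v$. Keep $\lfloor r/d\rfloor$ of them at random, or all if there are fewer. By Lemma~\ref{lem:dictionary}, some $\y\in\mathbb Z_+^{\V}$ satisfies
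\[
\|d\y\|_1\le r,\qquad\|\y\|_\infty\le\lceil B/d\rceil,\qquad f(\mathbf b\land d\y)\ge\frac{1-1/m}{1+\varepsilon}\OPT(f).
\]
The vector $d\y$ is a sum of distinct words $2^id\mathbf 1_v$ with $1\le2^i\le\lceil B/d\rceil\le\lceil R/\varepsilon\rceil$. Use these words, with their norms as costs and with capacity $r$.
\end{proof}

\section{An Analysis of Arbitrary Reductions}\label{sec:lower}

We test a reduction on objectives that hide $t$ useful coordinates. A good set must carry about $H(t)$ bits to locate them. On the other hand, if the reduction has at most $nM$ elements, most of the value lies on a subset that carries only about $MH(t)$ bits. Each sparsity $t$ thus forces a window of set sizes. The lower bounds follow by asking how many disjoint windows a constraint can accommodate.

\subsection{Test Functions}

Fix $\delta\in(0,1/10]$, depending only on $\alpha$ and $L$, and integers $G\ge g\ge1$. Put
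\[
\kappa=4G^2,\qquad\eta=\frac{\delta^2}{e^3\kappa^2}.
\]
Choose $G$ disjoint \emph{regions} in $\V$, each of $\lfloor n/G\rfloor$ coordinates. A \emph{scale} is an integer $t$ with $\tau\le t\le\eta m$. Given a scale and a region, let $h=\lfloor r/(gt)\rfloor$ and $q=\lfloor n/(Gt)\rfloor$. Arrange $tq$ coordinates of the region in $t$ rows of length $q$. For $a$ uniform in $\{1,\dots,q\}^t$, define the \emph{test}
\[
f_a(\x)=\frac1t\sum_{i=1}^t\min\{1,\ x_{i,a_i}/h\}.
\]
It belongs to $\mathcal F$, takes values in $[0,1]$, and is concave on $\mathbb R_+^{\V}$. Since $t\ge\tau$ and $\eta\le\delta/G$,
\begin{equation}\label{eq:params}
1\le h\le B,\qquad(1-\delta)\frac rg\le th\le\frac rg,\qquad tq\ge\frac n{2G}.
\end{equation}
In particular, a test has optimum $1$, and so does the average of $g$ tests on different regions.

Now fix a reduction with $|U|\le N=nM$, where $M>0$ is real. For $S\in\I$, let $\bar\x(S)=\E\phi(S)$, a nonnegative vector of norm at most $r$. Jensen's inequality and \eqref{eq:params} give
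\begin{equation}\label{eq:mean}
f_a^\phi(S)\le f_a(\bar\x(S)),\qquad\E_af_a(\bar\x(S))\le\frac r{thq}\le\sigma,\qquad\text{where }\sigma=\frac{\kappa t}n .
\end{equation}
The choice of $\eta$ ensures that $e\sigma/\delta\le\sqrt{t/(en)}<1$.

Let $J(k)=k\ln(eN/k)$ for $0<k\le N$, and $J(0)=0$. The \emph{length} of $S\subseteq U$ is $J(S)=J(|S|)$. Length is monotone and subadditive, because $J$ increases and $J(k)/k$ decreases. At most $(eN/k)^k$ subsets of $U$ have size at most $k$, so at most $e^\lambda$ subsets have length at most $\lambda$. The window of scale $t$ has the endpoints
\[
\lambda^-(t)=\frac\delta4H(t),\qquad\lambda^+(t)=\frac{\kappa M}\delta H(t).
\]
We record that
\begin{equation}\label{eq:upperwindow}
J(\sigma N/\delta)=\frac{\kappa Mt}\delta\ln\frac{e\delta n}{\kappa t}\le\lambda^+(t).
\end{equation}

Call $a$ \emph{typical} if $f_a^\phi(S)\le\delta$ for every $S\in\I$ with $J(S)\le\lambda^-(t)$.

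\begin{lemma}\label{lem:typical}
A uniformly random $a$ is typical with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
For fixed $S$, the quantity $tf_a(\bar\x(S))$ is a sum of $t$ independent $[0,1]$-valued variables. By \eqref{eq:chernoff} and \eqref{eq:mean},
\[
\Pr[f_a^\phi(S)>\delta]\le(e\sigma/\delta)^{\delta t}\le e^{-\delta H(t)/2}.
\]
A union bound over at most $e^{\delta H(t)/4}$ sets gives failure probability at most $e^{-\delta H(t)/4}\le n^{-\delta/4}$. This is at most $\delta$, because $n\ge\Lambda$ is large.
\end{proof}

Suppose that a set $S_a\in\I$ is chosen for each $a$. Let $w_a$ be its greedy weights for $f_a^\phi$, and define the \emph{mean weights} $W=\E_aw_a$. By \eqref{eq:weights} and \eqref{eq:mean},
\begin{equation}\label{eq:W}
W(U)=\E_af_a^\phi(S_a),\qquad W(S)\le\sigma\ \text{ for every }S\in\I .
\end{equation}
Here we use that $w_a(S)=0$ when $S$ and $S_a$ belong to different encodings.

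For a sublist $\mathcal A$ of the reduction, put
\[
\val_{\mathcal A}(t)=\E_a\max_{j\in\mathcal A}\max_{S\in\I_j}f_a^\phi(S),
\]
where an empty maximum is zero. The \emph{strength} $\str_j(t)$ of encoding $j$ is the maximum of $f_a^\phi(C)$ over all typical $a$ and all $C\in\I_j$ with $J(C)\le\lambda^+(t)$.

\begin{lemma}\label{lem:core}
Every sublist $\mathcal A$ satisfies $\val_{\mathcal A}(t)\le2\delta+\max_{j\in\mathcal A}\str_j(t)$. If $\mathcal A$ has size at most $\delta^2n/(4\kappa)$, then $\val_{\mathcal A}(t)\le3\delta$.
\end{lemma}

\begin{proof}
Let $S_a$ be a best set of $\mathcal A$ for $f_a$, and put $C_a=\{u\in S_a:W(u)>\delta/N\}$. By \eqref{eq:W}, $|C_a|\le\sigma N/\delta$, so $J(C_a)\le\lambda^+(t)$ by \eqref{eq:upperwindow}. The elements with $W(u)\le\delta/N$ have total mean weight at most $\delta$. Hence
\[
\val_{\mathcal A}(t)\le\delta+\E_aw_a(C_a)\le\delta+\E_af_a^\phi(C_a),
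\]
and Lemma~\ref{lem:typical} gives the first claim. For the second, regard $\mathcal A$ as a reduction in its own right, with $M=\delta^2/(4\kappa)$. Then $\lambda^+=\lambda^-$, so all its strengths are at most $\delta$, and the first claim applies.
\end{proof}

Call scales $t_1<\dots<t_G$ \emph{separated} if $\sum_{i<\ell}\lambda^+(t_i)\le\lambda^-(t_\ell)$ for every $\ell$. We always place the test of $t_\ell$ on region $\ell$, and we denote it by $f_{\ell,a}$.

\begin{lemma}\label{lem:scales}
Let $M\ge1$ and $D=8\kappa M/\delta^2$. If $2(2D)^{G-1}\le\eta\Lambda$, then $G$ separated scales exist. In particular, for fixed $G\ge2$, they exist when $M=c\Lambda^{1/(G-1)}$ with a small enough constant $c>0$.
\end{lemma}

\begin{proof}
Let $t_1=\lceil\tau\rceil$, and let $t_{\ell+1}$ be the least integer with $H(t_{\ell+1})\ge DH(t_\ell)$. By \eqref{eq:H}, $H(t_1)\le2H(\tau)$, and $H(t)\le2H(t-1)$ for $2\le t\le n$. Inductively, each $t_\ell$ with $\ell\le G$ exists and satisfies
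\[
H(t_\ell)\le2(2D)^{\ell-1}H(\tau)\le\eta H(m)\le H(\eta m).
\]
Thus $t_\ell$ is a scale. For $\ell\ge2$, the bound $D\ge2$ gives $\sum_{i<\ell}\lambda^+(t_i)\le2\lambda^+(t_{\ell-1})\le\lambda^-(t_\ell)$.
\end{proof}

\subsection{Bounding the Size under Cardinality Constraints}

Here $\I_j=\{S\subseteq U_j:|S|\le k_j\}$, where we may assume $1\le k_j\le|U_j|$. Encoding $j$ \emph{fits} scale $t$ if $\lambda^-(t)<J(k_j)\le\lambda^+(t)$. It fits at most one member of a separated sequence.

\begin{lemma}\label{lem:fit}
The sublist $\mathcal A$ of encodings that do not fit $t$ satisfies $\val_{\mathcal A}(t)\le3\delta$.
\end{lemma}

\begin{proof}
The encodings with $J(k_j)\le\lambda^-(t)$ contribute at most $2\delta$, by Lemma~\ref{lem:typical}. The others have $k_j>\sigma N/\delta$, by \eqref{eq:upperwindow}. Choose $S_a$ best among these other encodings. Averaging \eqref{eq:W} over the $k_j$-subsets of $U_j$ gives $W(U_j)\le\sigma|U_j|/k_j\le\delta|U_j|/N$ for each of them. Therefore $\E_af_a^\phi(S_a)=W(U)\le\delta$.
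\end{proof}

\begin{theorem}\label{thm:card}
For large $\Lambda$, one cardinality encoding with fixed ratio $\alpha\in(0,1)$ has size $\Omega(n\Lambda)$. A list of cardinality encodings with fixed ratio $\alpha>1/(L+1)$ has size $\Omega(n\Lambda^{1/L})$.
\end{theorem}

\begin{proof}
For one encoding, take $G=2$, $g=1$, and $\delta=\alpha/10$. If $|U|\le cn\Lambda$, Lemma~\ref{lem:scales} provides two separated scales. The encoding fails to fit one of them. There its mean value is at most $3\delta<\alpha$, a contradiction.

For a list, take $G=g=L+1$ and $\delta$ with $1/G+3\delta<\alpha$. If $|U|\le cn\Lambda^{1/L}$, there are $G$ separated scales. Let $f=\frac1G\sum_\ell f_{\ell,a_\ell}$ with independent uniform $a_\ell$, so that $\OPT(f)=1$. Let $Y_\ell$ be the best value of $f^\phi_{\ell,a_\ell}$ over the encodings that do not fit $t_\ell$. Each encoding fits at most one scale, so
\[
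\max_{S\in\I}f^\phi(S)\le\frac1G\Big(1+\sum_\ell Y_\ell\Big).
\]
By Lemma~\ref{lem:fit}, the expectation is at most $1/G+3\delta<\alpha$, again a contradiction.
\end{proof}

\subsection{Bounding the Size under Matroid Constraints}

In a matroid, a small independent set can be added to a much larger one at little loss. Good sets for separated scales can therefore be merged, and the merged set must still respect the budget.

\begin{lemma}\label{lem:merge}
If $\I_j$ is a matroid and $t_1,\dots,t_G$ are separated, then
\[
\sum_{\ell=1}^G\max\{0,\ \str_j(t_\ell)-\delta\}\le\frac g{1-\delta}.
\]
\end{lemma}

\begin{proof}
Let $(a_\ell,C_\ell)$ attain $\str_j(t_\ell)$. Put $Z_0=\varnothing$, and extend $Z_{\ell-1}$ to a maximal independent subset $Z_\ell$ of $Z_{\ell-1}\cup C_\ell$. The exchange axiom gives $|Z_\ell|\ge|C_\ell|$, and hence
\[
|C_\ell\setminus Z_\ell|\le|Z_\ell\setminus C_\ell|\le|Z_{\ell-1}|.
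\]
Since $Z_{\ell-1}\subseteq\bigcup_{i<\ell}C_i$, we get $J(C_\ell\setminus Z_\ell)\le\sum_{i<\ell}\lambda^+(t_i)\le\lambda^-(t_\ell)$. As $a_\ell$ is typical, $f^\phi_{\ell,a_\ell}(C_\ell\setminus Z_\ell)\le\delta$. By \eqref{eq:mean}, monotonicity, and subadditivity,
\[
f_{\ell,a_\ell}(\bar\x(Z_G))\ge f^\phi_{\ell,a_\ell}(Z_G)\ge f^\phi_{\ell,a_\ell}(C_\ell\cap Z_\ell)\ge\str_j(t_\ell)-\delta .
\]
By \eqref{eq:params}, the coordinates of $\bar\x(Z_G)$ in region $\ell$ sum to at least $(1-\delta)(r/g)f_{\ell,a_\ell}(\bar\x(Z_G))$. The regions are disjoint and $\|\bar\x(Z_G)\|_1\le r$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:matroid}
For large $\Lambda$, one matroid encoding with fixed ratio $\alpha>1/(L+1)$ has size $\Omega(n\Lambda^{1/L})$. A list of matroid encodings with fixed ratio $\alpha\in(0,1)$ has size $n2^{\Omega(\sqrt{\log\Lambda})}$.
\end{theorem}

\begin{proof}
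For one encoding, take $G=L+1$, $g=1$, and $\delta$ with $(L+1)(\alpha-3\delta)>1/(1-\delta)$. If $|U|\le cn\Lambda^{1/L}$, there are $G$ separated scales. By Lemma~\ref{lem:core}, the strength at each of them is at least $\alpha-2\delta$. This contradicts Lemma~\ref{lem:merge}.

For a list, put
\[
\delta=\frac\alpha{10},\quad K=\Big\lceil\frac{2e\,2^{1/\delta}}{\delta^2}\Big\rceil,\quad
g=\Big\lfloor\sqrt{\frac{\log_2\Lambda}{2K}}\Big\rfloor,\quad G=Kg,\quad M=\frac{\delta^32^g}{4\kappa}.
\]
Then $M=2^{\Omega(\sqrt{\log\Lambda})}$. Suppose that $|U|\le nM$. In Lemma~\ref{lem:scales} we have $2D=4\delta2^g\le2^g$. Since $1/\eta=O(g^4)$,
\[
2(2D)^{G-1}\le2^{Kg^2}\le\sqrt\Lambda\le\eta\Lambda ,
\]
so $G$ separated scales exist. By Lemma~\ref{lem:merge}, each set $E_j=\{\ell:\str_j(t_\ell)>2\delta\}$ has at most $2g/\delta$ members.

Split $\{1,\dots,G\}$ into $g$ groups of $K$ indices. Form $P$ by choosing one index from each group, uniformly and independently. Let $f=\frac1g\sum_{\ell\in P}f_{\ell,a_\ell}$, where the $a_\ell$ are uniform and independent of $P$. Then $\OPT(f)=1$. Call encoding $j$ \emph{lucky} if $|P\cap E_j|\ge\delta g$. By \eqref{eq:chernoff}, this has probability at most $(2e/(\delta^2K))^{\delta g}\le2^{-g}$.

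By Markov's inequality, with probability at least $1-\delta$ the lucky encodings have total size at most $nM2^{-g}/\delta=\delta^2n/(4\kappa)$. Fix such a $P$. Applying the second part of Lemma~\ref{lem:core} to each $\ell\in P$ shows that the best value of $f^\phi$ over the lucky encodings has expectation at most $3\delta$.

For the other encodings, let $Y_\ell$ be the best value of $f^\phi_{\ell,a_\ell}$ over all encodings $j$ with $\ell\notin E_j$. The first part of Lemma~\ref{lem:core} gives $\E Y_\ell\le4\delta$. A feasible set of an unlucky encoding has value at most $\delta+\frac1g\sum_{\ell\in P}Y_\ell$, whose expectation is at most $5\delta$. Including the exceptional choices of $P$, we obtain
\[
\E\max_{S\in\I}f^\phi(S)\le\delta+3\delta+5\delta<\alpha ,
\]
a contradiction.
\end{proof}

\subsection{Bounding the Size under Arbitrary Constraints}

Without an exchange axiom, we must rule out that the same elements are reused at many scales. The key observation is that elements which occur often in good sets for large $t$ can carry little mean weight for small $t$.

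\begin{theorem}\label{thm:any}
For large $\Lambda$, every reduction with fixed ratio $\alpha\in(0,1)$ has size $\Omega(n\log\Lambda)$.
\end{theorem}

\begin{proof}
Take $G=g=1$, so that $\kappa=4$, and let $\delta=\alpha/10$ and $M=\sqrt R/2$. We may assume $|U|\le nM$, as otherwise there is nothing to prove. Put $T=\lfloor\frac14\log_2R\rfloor$ and $t_\ell=4^\ell\lceil\tau\rceil$ for $1\le\ell\le T$. Since $t_\ell\le2m/\sqrt R$, each $t_\ell$ is a scale, and $M\le n/t_\ell$. In this proof all tests $f_{\ell,a}$ share the single region $\V$.

Let $S_{\ell,a}\in\I$ be a best set for $f_{\ell,a}$, and let $W_\ell$ be the corresponding mean weights. Put
\[
\alpha_\ell=W_\ell(U)\ge\alpha,\qquad\pi_\ell(u)=\Pr_a[u\in S_{\ell,a}],
\]
and define
\[
Q_\ell=\Big\{u\in U:\ \pi_i(u)\le\frac8\delta\,2^{i-\ell}\,\frac{t_\ell}n\ \text{ for all }\ell\le i\le T\Big\}.
\]
For any $i$, applying \eqref{eq:W} to the feasible sets $S_{i,a}$ gives
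\[
\sum_uW_\ell(u)\pi_i(u)=\E_aW_\ell(S_{i,a})\le4t_\ell/n .
\]
The elements that violate the $i$-th condition of $Q_\ell$ therefore have $W_\ell$-weight at most $(\delta/2)2^{\ell-i}$. Summing over $i\ge\ell$ and using \eqref{eq:weights}, we get
\begin{equation}\label{eq:rare}
\E_af^\phi_{\ell,a}(S_{\ell,a}\cap Q_\ell)\ge W_\ell(Q_\ell)\ge\alpha_\ell-\delta .
\end{equation}

Fix $c\in(0,1)$ with $c(2+\ln(1/c))\le\delta/4$. Because $M\le n/t_\ell$,
\[
J(ct_\ell)=ct_\ell\ln\frac{enM}{ct_\ell}\le c\big(2+\ln(1/c)\big)H(t_\ell)\le\lambda^-(t_\ell).
\]
By Lemma~\ref{lem:typical}, the left side of \eqref{eq:rare} is thus at most $2\delta+\Pr_a[|S_{\ell,a}\cap Q_\ell|>ct_\ell]$. It follows that
\begin{equation}\label{eq:charge}
\sum_{u\in Q_\ell}\frac{n\,\pi_\ell(u)}{t_\ell}=\frac n{t_\ell}\,\E_a|S_{\ell,a}\cap Q_\ell|\ge cn(\alpha_\ell-3\delta).
\end{equation}

Finally, consider an element $u\in\bigcup_\ell Q_\ell$, and let $\ell_0$ be the least index with $u\in Q_{\ell_0}$. For $\ell\ge\ell_0$, the definition of $Q_{\ell_0}$ gives
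\[
\frac{n\,\pi_\ell(u)}{t_\ell}\le\frac8\delta\,2^{\ell-\ell_0}\,\frac{t_{\ell_0}}{t_\ell}=\frac8\delta\,2^{\ell_0-\ell}.
\]
So $u$ contributes at most $16/\delta$ in total to the left sides of \eqref{eq:charge}. Summing over $\ell$,
\begin{equation}\label{eq:final}
|U|\ge\frac{c\delta n}{16}\sum_{\ell=1}^T(\alpha_\ell-3\delta).
\end{equation}
The right side is $\Omega(n\log R)=\Omega(n\log\Lambda)$.
\end{proof}

Theorems~\ref{thm:upper}--\ref{thm:any} together prove Theorem~\ref{thm:main}.

Two relaxations of the model come at no extra cost. First, the lower bounds for lists use distributions of objectives that do not depend on the reduction. By averaging, which in the last proof is applied to \eqref{eq:final}, they also bound the worst-case size of a reduction that is drawn at random, independently of $f$, and has ratio $\alpha$ in expectation. Second, Theorem~\ref{thm:any} and the lower bounds for one encoding use only the inequality $f^\phi(S)\le\E f(\phi(S))$ in place of the equality in our definition. For these bounds, the set function $f^\phi$ may be designed with full knowledge of $f$, as long as it does not overstate the decoded value.

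\section{Conclusion and Future Work}

We have determined the size of oblivious lattice-to-set reductions up to constant factors, and for lists of matroids up to a constant in the exponent. When budgets and multiplicities are proportional to $n$, the blow-up observed in \cite{skm} persists, up to a logarithmic factor, for every cardinality encoding with constant ratio. We have not determined the two entries that depend on $L$ at the jump points $\alpha=1/L$, nor the dependence of the constants on $1-\alpha$ as $\alpha$ tends to $1$. It would also be interesting to find the optimal size for each non-uniform vector of multiplicities.

\end{document}
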